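# On the Trade-Off between Tree Size and Local Constraints in Branching on Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fischer and Pfetsch showed that a linear program with overlapping cardinality constraints has a branching tree with one leaf for each of the $N$ bases of its conflict hypergraph. This article investigates how closely this bound can be approached if the number of local cardinality constraints per node is limited. We consider all binary branching rules that are valid independently of the linear system, and trees in which every leaf is confined to one basis. We prove three unconditional worst-case lower bounds, all for conflict graphs. Staying within a constant factor of $N$ leaves requires exponentially many local constraints. With polynomially many constraints, $N^{1+\varepsilon}$ leaves are necessary, where $\varepsilon>0$ depends on the degree of the polynomial. With quasi-polynomially many, $\Omega(N\log N/\log\log N)$ leaves are necessary. Conversely, for every graph with at most $N$ vertices, $N+1$ constraints per node allow $N^2+1$ leaves, and quasi-polynomially many allow $N\log_2 N+1$ leaves.

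## 1 Introduction

This article is concerned with branch-and-bound for *cardinality constrained linear programs*

$$
\text{(CCLP)}\qquad \max\{c^\top x \,:\, Ax\le b,\ x\ge 0,\ \|x_C\|_0\le |C|-1 \text{ for all } C\in\mathcal C\}.
$$

Here, $\|x_C\|_0$ counts the nonzero entries of $x$ with index in $C\subseteq V$, where $|V|=n$. The sets in $\mathcal C$ are the *circuits* of the *conflict hypergraph* $(V,\mathcal C)$. A subset of $V$ that contains no circuit is *independent*, and the maximal independent sets are the *bases*. We write $\mathcal I$ for the family of independent sets and $N$ for the number of bases. If all circuits have two elements, we obtain complementarity constraints and a *conflict graph*. All logarithms are to base 2.

Fischer and Pfetsch [8, Lemma 6.3] observed that recursively partitioning the set of bases yields a branching tree with $N$ leaves. They note that this is usually impractical and therefore develop *dependent set branching*, which describes the children of a node by additional circuit constraints. Their Theorem 6.7 characterizes the valid disjunctions of this kind and those that partition the bases, and their Corollary 6.10 constructs such partitions.

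This leaves open how many constraints the nodes have to carry. One may hope that a careful choice of disjunctions, possibly with some overlap between the children, keeps the nodes small and the number of leaves close to $N$. We show that this is impossible, already for conflict graphs.

### 1.1 Literature Overview

Branching directly on cardinality constraints goes back to Bienstock [3] and de Farias et al. [5]. The work closest to ours is [8], which treats overlapping constraints but gives no lower bounds for trees with small nodes.

The bases of a graph can be listed with polynomial delay, see Tsukiyama et al. [16]. For general hypergraphs, Kobayashi et al. [12] recently excluded output-polynomial enumeration under the exponential time hypothesis, and Mary [14] derived conditional bounds for circuits of bounded size. Unconditional superpolynomial lower bounds are known for restricted procedures. These include decision trees (Jukna et al. [11]), duality tests that restrict one variable at a time (Elbassioni [7]), and the algorithm MMCS (Hörmann and Schirneck [10]). Such bounds cannot extend to branching with arbitrary cardinality constraints, for which a tree of polynomial size always exists, see Proposition 2.3.

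For integer programs, lower bounds for trees with general split disjunctions were proved by Dadush and Tiwari [4], Dey et al. [6], and Gläser and Pfetsch [9]. There, each branching step adds one inequality. In our setting, a single step may replace the whole local description.

### 1.2 Contribution of this Article

In Section 2, we define a model that contains all branching rules of [8]. A tree is *complete* if each leaf is confined to one basis, and its *load* is the largest number of local cardinality constraints at a node. For complete trees and conflict graphs with $n\le N$, our results are as follows, where $a\ge 2$ and $b\ge 3$ are fixed integers.

| load | leaves sufficient for all graphs | leaves necessary for infinitely many graphs |
|---|---|---|
| $N^a$ | $nN+1$ | $N^{1+\Omega(1/(a\log a))}$ |
| $2^{(\log N)^b}$ | $N\log N+1$ | $\Omega(N\log N/\log\log N)$ |

Thus, a polynomial overhead over $N$ is necessary and sufficient for polynomial load. For quasi-polynomial load, the overhead is determined up to a factor $O(\log\log N)$. We also locate the transition: a polylogarithmic overhead can require load $N^{\Omega(\log N/(\log\log N)^2)}$, whereas load $N^{O(\log N)}$ suffices. A constant overhead can require load $2^{\Omega(n^{1/4}/\log n)}$, even if $N$ is polynomial in $n$.

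The graphs are constructed in Section 3. The lower bounds are proved in Sections 4 and 5.

## 2 Branching Trees

### 2.1 The Model

Let $G=(V,E)$ be a conflict graph. We speak of *vertices* of $G$ and of *nodes* of a tree. A pair $(K,k)$ with $K\subseteq V$ and $k\in\mathbb Z$ stands for the constraint $\|x_K\|_0\le k$.

**Definition 2.1.** A *branching tree* for $G$ is a rooted binary tree in which each node $u$ has a list $\mathcal K_u$ of *local constraints*. The list defines the family

$$
\mathcal I_u:=\{I\in\mathcal I \,:\, |I\cap K|\le k\text{ for all }(K,k)\in\mathcal K_u\}.
$$

We require that $\mathcal I_u=\mathcal I$ at the root, and that $\mathcal I_u=\mathcal I_{u'}\cup\mathcal I_{u''}$ if $u$ has the children $u'$ and $u''$. The *load* of the tree is $\max_u|\mathcal K_u|$. The tree is *complete* if for every leaf $u$ there is a basis that contains all members of $\mathcal I_u$.

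We say that $u$ *admits* $I$ if $I\in\mathcal I_u$. In this case, $u$ admits all subsets of $I$.

The original constraints are not counted, and $\mathcal K_u$ may be any list that describes $\mathcal I_u$. Thus, redundant constraints can be dropped and implied constraints can be used. Hyperclique, neighborhood, independent set, and dependent set branching [8, Section 6] all produce branching trees in this sense.

Completeness is forced by the following CCLP, whose optimal value is $0$:

$$
\max\Big\{\sum_{e\in E}z_e \,:\, z_e\le x_v,\ \ z_e\le x_{v'},\ \ x_v\,x_{v'}=0\ \ \forall\, e=\{v,v'\}\in E,\ \ (x,z)\in[0,1]^{V\cup E}\Big\}. \tag{2.1}
$$

Its conflict graph $G'$ is $G$ together with isolated vertices, so it has $N$ bases. As the relaxation at a node $u$, we take the linear constraints of (2.1) together with all inequalities that are valid for the incidence vectors of $\mathcal I_u$. This includes all independence system inequalities of [8, Section 3.2], but no cuts derived from the linear system.

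**Lemma 2.2.** *Consider a branching tree for $G'$ in which no leaf has a relaxation of positive value. Then $G$ has a complete tree with the same number of leaves and no larger load.*

*Proof.* Replace each local constraint $(K,k)$ by $(K\cap V,\,k-|K\cap E|)$. A node now admits $I\subseteq V$ if and only if it admitted $I\cup E$ before, so we obtain a branching tree for $G$.

Suppose that a leaf admits $\{v\}$ and $\{v'\}$ for an edge $e=\{v,v'\}$. Then it originally admitted $\{v,e\}$ and $\{v'\}$. The average of their incidence vectors is feasible for the relaxation and has value $1/2$, a contradiction. Hence, the union of the sets admitted by a leaf is independent. □

### 2.2 Two Upper Bounds

In both of the following trees, the inner nodes form a path, and each inner node splits off a leaf.

**Proposition 2.3.** *Every conflict graph has a complete tree with at most $nN+1$ leaves and load at most $N+1$.*

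*Proof.* We proceed in rounds $j=n,\dots,1$. Round $j$ starts at a node with the single constraint $\|x\|_0\le j$. For each basis $B$ in turn, we branch on the valid disjunction

$$
\|x_B\|_0\le j-1\quad\vee\quad\|x_{V\setminus B}\|_0\le 0 .
$$

The second child is a leaf, and we continue with the first. At the end of the round, exactly the independent sets with at most $j-1$ elements remain, so the list can be replaced by $\|x\|_0\le j-1$. The last node admits only the empty set. □

The next construction uses the halving idea of Littlestone [13].

**Proposition 2.4.** *Let $d:=\lfloor\log N\rfloor$. Every conflict graph has a complete tree with at most $dN+1$ leaves and load at most $(n+1)^d$.*

*Proof.* For $J\in\mathcal I$, consider the vertices that lie in more than half of the bases containing $J$. Any two of them lie in a common basis. Therefore, some basis $\beta(J)\supseteq J$ contains all of them. Define $\mathcal J_0:=\{\emptyset\}$ and

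$$
\mathcal J_{j+1}:=\{J\cup\{v\}\in\mathcal I \,:\, J\in\mathcal J_j,\ v\notin\beta(J)\}.
$$

A member of $\mathcal J_j$ has $j$ elements and lies in at most $N/2^j$ bases. Hence, $\mathcal J_{d+1}=\emptyset$.

In round $j=d,\dots,1$, we branch once for each basis $B$. One child is a leaf with the additional constraint $\|x_{V\setminus B}\|_0\le0$. The other child receives $\|x_J\|_0\le j-1$ for all $J\in\mathcal J_j$ with $\beta(J)=B$. This is valid: an independent set that contains such a $J$ and a vertex outside $B$ contains a member of $\mathcal J_{j+1}$, and these have already been excluded.

After the last round, only subsets of $\beta(\emptyset)$ remain. Each list has at most $\sum_{j=0}^d\binom nj\le(n+1)^d$ entries. □

## 3 A Family of Conflict Graphs

### 3.1 Construction

Let $q\ge4$ be a power of two and $D:=q+1$. By Benson [2], there is a $D$-regular graph of girth eight on a set $P$ of $2(q+1)(q^2+1)$ *points*. Note that $q^3\le|P|\le q^4$. We write $\Gamma(p)$ for the neighborhood of $p\in P$ and $\Gamma[p]:=\Gamma(p)\cup\{p\}$.

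For $m,\ell\in\mathbb N$, the conflict graph $G(q,m,\ell)$ consists of $m$ disjoint *copies* $V_1,\dots,V_m$ of one graph. For every $p\in P$ and $p'\in\Gamma(p)$, the copy $V_i$ contains a *class* $C_i(p,p')$ of $\ell$ vertices. The *range* of this class and of its vertices is $\Gamma[p]\setminus\{p'\}$. Two vertices are adjacent if they lie in the same copy and have disjoint ranges.

The $D$ classes $C_i(p,p')$, $p'\in\Gamma(p)$, are the *hub classes* of $p$ in $V_i$. Their ranges intersect exactly in $p$, although each neighbor of $p$ lies in all but one of them. The classes consist of several twins so that long constraints can be avoided by a random choice. This is a familiar use of random restrictions in proof complexity, cf. Beame and Pitassi [1].

For $\mathbf p=(p_1,\dots,p_m)\in P^m$, let $B(\mathbf p)$ contain, for each $i$, the vertices of $V_i$ whose range contains $p_i$. It consists of $mD^2$ classes.

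**Lemma 3.1.** *The bases of $G(q,m,\ell)$ are the $N=|P|^m$ sets $B(\mathbf p)$. If a subset of $B(\mathbf p)$ meets all hub classes of $p$ in $V_i$, then $p_i=p$.*

*Proof.* The second claim holds since $p$ is the only common point of these ranges. In particular, the independent sets $B(\mathbf p)$ are pairwise incomparable. It remains to show that pairwise intersecting ranges have a common point.

Each range induces a star. If $p$ is the center of one of them, then all of them lie within distance three of $p$. Since the girth is eight, this ball induces a tree. Pairwise intersecting subtrees of a tree have a common point. □

Given a complete tree, let $\mathcal L(\mathbf p)$ be the set of leaves that admit some set meeting all hub classes of $p_i$ in $V_i$ for all $i$. By Lemma 3.1, these sets of leaves are pairwise disjoint. Hence, the number $L$ of leaves satisfies

$$
L\ge\sum_{\mathbf p\in P^m}|\mathcal L(\mathbf p)|. \tag{3.1}
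$$

### 3.2 Routing Independent Sets

Fix a complete tree for $G(q,m,\ell)$ with $L$ leaves and load at most $S$. At each inner node, call the child with more leaves below it *major* and the other one *minor*, breaking ties arbitrarily. Order the leaves such that those below a minor child precede those below its sibling.

We route each $I\in\mathcal I$ from the root to a leaf $\lambda(I)$. It moves to the major child if this child admits $I$, and to the minor child otherwise. Thus, every node on the route admits $I$. The *exits* of a leaf are the siblings of the minor nodes on its path from the root. Each leaf has at most $\log L$ exits.

**Observation 3.2.** *Let $I,J\in\mathcal I$.*

*(i) No exit of $\lambda(I)$ admits $I$.*

*(ii) If $\lambda(I)$ precedes $\lambda(J)$, then some exit of $\lambda(I)$ admits $J$.*

*(iii) If $J\subseteq I$ and some exit of $\lambda(I)$ admits $J$, then $\lambda(J)$ does not admit $I$.*

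*Proof.* Statement (i) restates the routing rule. For (ii), consider the node at which the two routes part. In (iii), $J$ follows $I$ until it enters the first exit that admits it. By (i), no leaf below this exit admits $I$. □

Suppose that a subset $R_\gamma$ of $r\ge2$ vertices is given in each class $\gamma$. Choose $t_\gamma\in R_\gamma$ uniformly and independently. For $p\in P$, define

$$
\begin{aligned}
A_i(p)&:=\textstyle\bigcup\,\{R_\gamma \,:\, \gamma\text{ is a class in }V_i\text{ whose range contains }p\},\\
T_i(p)&:=\{t_\gamma \,:\, \gamma\text{ is a hub class of }p\text{ in }V_i\}\subseteq A_i(p).
\end{aligned}
$$

Fix an index $i$ and an independent set $F\subseteq V\setminus V_i$, and let $\lambda_p:=\lambda(F\cup A_i(p))$. We call $p$ *early* for $(i,F)$ if $\lambda_p$ precedes $\lambda_{p'}$ for at least $D/4$ neighbors $p'$ of $p$. The following lemma shows that the tree is often forced to separate $F\cup T_i(p)$ from its superset $F\cup A_i(p)$.

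**Lemma 3.3.** *In this situation, the following holds.*

*(i) At least one third of the points are early.*

*(ii) Let $w\ge2$ be an integer, let $p$ be early, and suppose that at most $D/(4w)$ exits of $\lambda_p$ admit $F$. Then, with probability at least $1-Sr^{-w}$, the leaf $\lambda(F\cup T_i(p))$ does not admit $F\cup A_i(p)$.*

*Proof.* By completeness and Lemma 3.1, the leaves $\lambda_p$ are distinct. On average, a point therefore has $D/2$ neighbors with a later leaf. If $f$ is the fraction of early points, then $1/2\le f+(1-f)/4$, which proves (i).

We turn to (ii). For each neighbor $p'$ with a later leaf, Observation 3.2 (ii) provides an exit of $\lambda_p$ that admits $F\cup A_i(p')$ and hence $F$. By the pigeonhole principle, one exit $u$ admits $F\cup A_i(p')$ for all $p'$ in a set $X$ of $w$ neighbors. Neither $u$ nor $X$ depends on $T:=T_i(p)$.

For $p'\in\Gamma(p)$, let $R_{p'}$ be the given subset of $C_i(p,p')$, and let $R$ be the union of these $D$ sets. Consider $(K,k)\in\mathcal K_u$ and put $a:=\min_{p'\in X}|K\cap R_{p'}|$. Since $A_i(p')\supseteq R\setminus R_{p'}$, we have

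$$
|K\cap F|+|K\cap R|-a\le k .
$$

If $F\cup T$ violates $(K,k)$, it follows that $|(K\cap R)\setminus T|<a$. The left-hand side is nonnegative and at least $w(a-1)$. Consequently, $a=1$ and $K\cap R\subseteq T$. This prescribes the choice of $t_\gamma$ in $w$ classes, so it has probability at most $r^{-w}$.

Thus, $u$ admits $F\cup T$ with probability at least $1-Sr^{-w}$, and Observation 3.2 (iii) applies. □

## 4 Trees of Nearly Linear Size

Applying Lemma 3.3 to one copy after the other gives our first lower bound.

**Theorem 4.1.** *Suppose that $w:=\lfloor q/(20\,m\log q)\rfloor\ge2$. Then every complete tree for $G(q,m,2)$ with load at most $2^{w-1}$ has more than $mN/6$ leaves.*

*Proof.* Assume that $L\le mN/6$. Then $L\le q^{5m}$, so every leaf has at most $5m\log q\le D/(4w)$ exits. Take $r=2$ and $R_\gamma=\gamma$. Choose $\mathbf p\in P^m$ and all $t_\gamma$ at random, and consider the decreasing chain

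$$
I_j:=T_1(p_1)\cup\dots\cup T_j(p_j)\cup A_{j+1}(p_{j+1})\cup\dots\cup A_m(p_m),\qquad j=0,\dots,m .
$$

Call $j\ge1$ a *success* if $\lambda(I_j)$ does not admit $I_{j-1}$. The set $F:=I_j\setminus V_j$ depends neither on $p_j$ nor on the choices $t_\gamma$ in $V_j$. By Lemma 3.3, $j$ is a success with probability at least $\frac13\cdot\frac12$.

If $j$ is a success and $j'<j$, then $\lambda(I_{j'})$ admits $I_{j-1}$ and thus differs from $\lambda(I_j)$. All these leaves lie in $\mathcal L(\mathbf p)$. Hence, the expected size of $\mathcal L(\mathbf p)$ is at least $1+m/6$, and (3.1) yields a contradiction. □

**Corollary 4.2.** *Fix $C,b\in\mathbb N$.*

*(i) There are infinitely many conflict graphs with $n\le N\le n^{6C}$ for which every complete tree with at most $CN$ leaves has load $2^{\Omega(n^{1/4}/\log n)}$.*

*(ii) There are infinitely many conflict graphs with $n\le N$ for which every complete tree of load at most $2^{(\log N)^b}$ has $\Omega(N\log N/\log\log N)$ leaves.*

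*Proof.* The graph $G(q,m,2)$ has $n=\Theta(mq^4)$ vertices. For (i), take $m=6C$ and let $q$ grow. For (ii), let $m$ be a large power of two and $q=m^{b+2}$. Then $\log N=\Theta(m\log m)$, and $w=\Theta(m^{b+1}/\log m)$ exceeds $(\log N)^b+1$. □

In particular, for the graphs in (i), every tree that recursively partitions the bases into singletons has a node that needs exponentially many cardinality constraints. This applies to the rule of [8, Corollary 6.10], however its parameters are chosen. At the same time, every CCLP on these graphs is solvable in polynomial time by [16] and [8, Corollary 5.1].

## 5 Trees with Polynomial Load

This section proves our main result.

**Theorem 5.1.** *There is a constant $w_0$ with the following property. Let $w\ge w_0$ be a power of two and let $m\ge w$. Then $G(w^8,m,w^{10m})$ has $N$ bases, where $w^{24m}\le N\le w^{32m}$, and at most $\sqrt N$ vertices. Every complete tree for this graph with load at most $N^{w/64}$ has at least*

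$$
10^{-6}\cdot2^{m/(100w)}\cdot N\ \ge\ 10^{-6}\cdot N^{1+1/(3200\,w\log w)}
$$

*leaves.*

Note that (2.1) has at most $N$ variables for this graph. For large $w$, the permitted load therefore exceeds any given power of the input size.

The idea of the proof is as follows. By Lemma 3.3, a suitable random set is often routed to a leaf in which it cannot be enlarged in $\Omega(m)$ of the copies. If each constraint involves few copies, then only an exponentially small fraction of the sets can have this property in a given leaf. A cardinality constraint may, however, involve all copies. We deal with this by filling some copies with a large random number of vertices, which makes constraints with a large right-hand side unlikely to be nearly tight.

Throughout, let $q:=w^8$, $r:=w^m$, and $\ell:=r^{10}$. All estimates hold for sufficiently large $w_0$, uniformly in $m\ge w$. We have $r^{24}\le N\le r^{32}$ and $n=m|P|D\ell\le r^{11}$, and a basis consists of $mD^2\le r$ classes. Put

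$$
M:=10^{-3}\cdot2^{m/(100w)},\qquad h:=33\,m\log w .
$$

For a contradiction, fix a complete tree with $L<10^{-3}MN$ leaves and load $S\le N^{w/64}\le r^{w/2}$. Since $L\le r^{33}$, each leaf has at most $h$ exits.

### 5.1 Localizing the Constraints

We first assign to each vertex a *label* in $\{1,\dots,r\}$ with the following property.

> **(L)** Let $\gamma$ be a class, and let $K$ be $V$ or the set of a constraint in the tree. If $|K\cap\gamma|\ge r^4$, then every label occurs at least $|K\cap\gamma|/(2r)$ times in $K\cap\gamma$.

For independent uniform labels, the Chernoff bound shows that each of these requirements fails with probability at most $\exp(-r^3/8)$. There are at most $(2LS+1)nr\le r^w$ requirements. Hence, such a labeling exists, and we fix one. We also fix a partition of each class into $r^9$ *blocks* of size $r$.

Now choose the following uniformly and independently:

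- $\mathbf p\in P^m$, a subset $W\subseteq\{1,\dots,m\}$, and $\tau\in\{1,\dots,r\}$;
- for each class $\gamma$, a block $R_\gamma$ together with a vertex $t_\gamma\in R_\gamma$;
- $\sigma\in\{0,1\}^m$.

Write $A_i:=A_i(p_i)$ and $T_i:=T_i(p_i)$. Let $U$ consist of the vertices of $B(\mathbf p)$ that have label at most $\tau$ and lie in a copy $V_i$ with $i\notin W$. Our random independent set is

$$
I:=U\cup\bigcup_{i\in W}I_i,\qquad\text{where } I_i:=\begin{cases}A_i&\text{if }\sigma_i=1,\\ T_i&\text{if }\sigma_i=0.\end{cases}
$$

By (L), every class contains label 1. Therefore, $\lambda(I)\in\mathcal L(\mathbf p)$. In the following, we identify a copy with its index.

A constraint $(K,k)$ is *large* if $k\ge2r^5$ and *small* otherwise. A class $\gamma\subseteq B(\mathbf p)$ is *thick* for this constraint if $|K\cap\gamma|\ge r^7$ and *thin* otherwise. For a node $u$, let $Z_u$ be the set of copies that contain a thick class for some small constraint of $u$. It depends only on $u$ and $\mathbf p$.

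We call $u$ *regular* if it does not admit $U$, or if both of the following hold:

- **(R1)** $Z_u\subseteq W$.
- **(R2)** Every $J\subseteq\bigcup_{i\in W}A_i$ with $U\cup J\notin\mathcal I_u$ has a subset $J'$ with $U\cup J'\notin\mathcal I_u$ that meets fewer than $w$ copies outside $Z_u$.

**Lemma 5.2.** *For fixed $\mathbf p$ and $u$, the node $u$ is regular with probability at least $1-2/r$.*

*Proof.* Fix $W$. We exclude two events.

The first is that $u$ admits $U$ and $|K\cap U|>k-r^2$ for some large $(K,k)\in\mathcal K_u$. In this case $|K\cap U|>r^5$, so some class $\gamma\subseteq B(\mathbf p)$ in a copy outside $W$ satisfies $|K\cap\gamma|\ge r^4$. By (L), any increase of $\tau$ adds at least $r^3/2$ vertices to $K\cap U$, after which $u$ no longer admits $U$. Thus, the event occurs for at most one value of $\tau$ and has probability at most $1/r$.

The second event is that, for some $(K,k)\in\mathcal K_u$, the set $K$ meets $R_\gamma$ in at least $w$ thin classes. For a single thin class, this has probability at most $r^7/r^9$. Since there are at most $r$ thin classes, the event has probability at most $S\,r^w\,r^{-2w}\le1/r$.

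Suppose that neither event occurs and that $u$ admits $U$. If $\gamma$ is thick for a small constraint $(K,k)$ of $u$, then $K\cap\gamma$ has at least $r^6/2>k$ vertices with label 1. They cannot all lie in $U$, so the copy of $\gamma$ belongs to $W$. This proves (R1).

For (R2), let $U\cup J$ violate $(K,k)\in\mathcal K_u$. Since $|J|\le r^2$ and the first event does not occur, this constraint is small. It is also violated by $U\cup J'$ for $J':=J\cap K$. The set $J'$ meets fewer than $w$ thin classes, and all thick classes lie in copies from $Z_u$. □

We call an outcome *good* if the following conditions hold. They depend neither on $\sigma$ nor on the vertices $t_\gamma$.

- **(G1)** $|\mathcal L(\mathbf p)|\le M$.
- **(G2)** All leaves in $\mathcal L(\mathbf p)$ and all their exits are regular.
- **(G3)** Every $\lambda\in\mathcal L(\mathbf p)$ with $Z_\lambda\subseteq W$ satisfies $|Z_\lambda|<m/100$.
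- **(G4)** For every $\lambda\in\mathcal L(\mathbf p)$, fewer than $m/100$ copies $i$ satisfy $i\in Z_u\subseteq W$ for more than $w^2$ exits $u$ of $\lambda$.

**Lemma 5.3.** *The outcome is good with probability at least $99/100$.*

*Proof.* By (3.1) and Markov's inequality, (G1) fails with probability at most $10^{-3}$. Fix some $\mathbf p$ that satisfies (G1). By Lemma 5.2, (G2) fails with probability at most $2M(h+1)/r$. Condition (G3) fails with probability at most $M2^{-m/100}$.

Suppose that (G4) fails for $\lambda$, and let $Y$ be the set of copies in question. By averaging, for every subset of $Y$, one of the sets $Z_u\subseteq W$ covers at least the fraction $w^2/h$ of it. Choosing greedily, we find at most $s:=\lceil h/w^2\rceil$ exits whose sets $Z_u$ lie in $W$ and cover half of $Y$. Their union has at least $m/200$ elements.

A fixed union of this size lies in $W$ with probability at most $2^{-m/200}$. The number of families of at most $s$ exits is at most

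$$
(\mathrm eh/s)^s\le(\mathrm ew^2)^s\le2^{m/400},
$$

where we use $s\le 33\,m(\log w)/w^2+m/w$. Hence, (G4) fails with probability at most $M2^{-m/400}$.

Since $M\le2^{m/800}$, the bounds for (G2)–(G4) tend to zero as $w_0$ grows. □

### 5.2 Blocked Copies

A copy $i$ is *blocked* if $i\in W$, $\sigma_i=0$, and $\lambda(I)$ does not admit $I\cup A_i$.

**Lemma 5.4.** *With probability at least $1/100$, the outcome is good and at least $m/50$ copies are blocked.*

*Proof.* Let $F_i:=I\setminus V_i$. We first claim that in a good outcome, for all but at most $m/50$ copies $i\in W$, at most $2w^2$ exits of $\lambda(I)$ admit $F_i$.

Let $u$ be an exit of $\lambda(I)$ that admits $U$. It is regular and does not admit $I$. Hence, $Z_u\subseteq W$, and there is a set $J_u\subseteq I\setminus U$ with $U\cup J_u\notin\mathcal I_u$ that meets fewer than $w$ copies outside $Z_u$. Let $Y_u$ be the set of these copies.

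Now let $i\in W$. If an exit $u$ admits $F_i$, then it admits $U$, and $J_u$ must meet $V_i$. Thus, $i\in Z_u\subseteq W$ or $i\in Y_u$. By (G4), the first case occurs more than $w^2$ times for fewer than $m/100$ copies. The second case occurs more than $w^2$ times for at most $hw/w^2\le m/100$ copies. This proves the claim.

Next, choose $i\in\{1,\dots,m\}$ uniformly and independently of everything else. Let $\mathcal E$ be the event that $i\in W$, $\sigma_i=1$, the point $p_i$ is early for $(i,F_i)$, and at most $D/(4w)$ exits of $\lambda(I)$ admit $F_i$. Since $F_i$ does not depend on $p_i$, Lemma 3.3 (i) shows that the first three conditions hold with probability at least $1/12$. Using $2w^2\le D/(4w)$, the claim, and Lemma 5.3, we get

$$
\Pr(\mathcal E)\ge\tfrac1{12}-\tfrac1{100}-\tfrac1{50}>\tfrac1{20}.
$$

The event $\mathcal E$ and the set $F_i$ do not depend on the choices $t_\gamma$ in $V_i$. We can therefore apply Lemma 3.3 (ii), where $Sr^{-w}\le1/r$. It follows that, with probability at least $1/25$,

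$$
i\in W,\qquad\sigma_i=1,\qquad\text{and}\qquad \lambda(F_i\cup T_i)\text{ does not admit }F_i\cup A_i .
$$

The first and last conditions do not involve $\sigma_i$. The probability is thus the same with $\sigma_i=0$, and then the conditions say that $i$ is blocked.

Hence, the expected number of blocked copies is at least $m/25$. Since this number is at most $m$, it is at least $m/50$ with probability at least $1/50$. Lemma 5.3 completes the proof. □

### 5.3 Counting the Sets in a Leaf

The last step adapts the proof of the satisfiability coding lemma of Paturi et al. [15].

**Lemma 5.5.** *Fix all choices except $\sigma$ such that the outcome is good, and let $\lambda\in\mathcal L(\mathbf p)$. Let $\Sigma$ be the set of all $\sigma$ for which $\lambda(I)=\lambda$ and at least $m/50$ copies are blocked. Then $|\Sigma|\le2^{m-m/(100w)}$.*

*Proof.* We may assume that $\Sigma\ne\emptyset$. Then $\lambda$ admits $U$, so $|Z_\lambda|<m/100$ by (R1) and (G3).

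Let $\pi$ be an order of the copies that starts with $Z_\lambda$ and is uniformly random on the remaining copies. Call $i\in W$ *forced* if $\lambda$ does not admit

$$
U\cup A_i\cup\bigcup\,\{I_j \,:\, j\in W\text{ precedes }i\text{ in }\pi\}.
$$

This depends only on the earlier entries of $\sigma$. For $\sigma\in\Sigma$, a forced copy has $\sigma_i=0$. Let $f(\sigma,\pi)$ be the number of forced copies.

Generate a vector in the order $\pi$ by setting forced entries to 0 and tossing a fair coin for the others. This produces a given $\sigma\in\Sigma$ with probability $2^{-m}\,\mathbb E_\pi[2^{f(\sigma,\pi)}]$.

Each $\sigma\in\Sigma$ has at least $m/100$ blocked copies $i\notin Z_\lambda$. For such a copy, apply (R2) to $J=(I\setminus U)\cup A_i$. The resulting set $J'$ meets fewer than $w$ copies outside $Z_\lambda$. The copy $i$ is among them, because $\lambda$ admits $I$. With probability at least $1/w$, it comes last among them, and then it is forced.

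Thus, $\mathbb E_\pi[f(\sigma,\pi)]\ge m/(100w)$. By Jensen's inequality, every $\sigma\in\Sigma$ is produced with probability at least $2^{-m+m/(100w)}$. These probabilities sum to at most 1. □

*Proof of Theorem 5.1.* Recall that $\lambda(I)\in\mathcal L(\mathbf p)$. By (G1) and Lemma 5.5, the event in Lemma 5.4 has probability at most $M\,2^{-m/(100w)}=10^{-3}$. This contradiction shows that $L\ge10^{-3}MN$. The second form of the bound follows from $N\le w^{32m}$. □

**Corollary 5.6.** *There is a constant $c>0$ such that the following holds for every fixed integer $a\ge2$.*

*(i) There are infinitely many conflict graphs with $n\le\sqrt N$ for which every complete tree of load at most $N^a$ has at least $N^{1+c/(a\log a)}$ leaves.*

*(ii) There are infinitely many conflict graphs with $n\le\sqrt N$ for which every complete tree with at most $N(\log N)^a$ leaves has load $N^{\Omega(\log N/(\log\log N)^2)}$.*

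*Proof.* For (i), let $w$ be the smallest power of two with $w\ge\max\{w_0,64a\}$, and let $m$ grow.

For (ii), let $w$ grow and take $m=100(a+1)\,w\log w$. Then $\log N=\Theta(w\log^2w)$. By Theorem 5.1, a complete tree of load at most $N^{w/64}$ has at least $10^{-6}w^{a+1}N>N(\log N)^a$ leaves. Finally, $w=\Theta(\log N/(\log\log N)^2)$. □

## 6 Conclusion

We investigated how closely complete branching trees with small nodes can approach one leaf per basis. Already for complementarity constraints, a constant overhead can require exponentially many local constraints. For sufficiently large quasi-polynomial load, the worst-case overhead is logarithmic up to a factor $O(\log\log N)$. For polynomial load, a polynomial overhead cannot be avoided.

The bounds hold for every choice of disjunctions that is valid on the independence system. They do not apply to disjunctions or cuts whose validity relies on $Ax\le b$. We made no attempt to optimize the constants in Theorem 5.1, and the exact exponent for load $N^a$ remains open. For graphs with $n\le N$, it lies between $1+c/(a\log a)$ and $2$.
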